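# The Exact LP-Relative Trade-off Between Profit and Two-Sided Rawlsian Fairness When Drivers Return

Claude

*Autonomous unpublished manuscript*

## Abstract

A ride-hailing platform answers to three parties: its operator, its drivers and its riders. We ask what fraction of its own optimum each party can be promised by a single online policy, when the operator wants profit and each side wants Rawlsian fairness. We study the steady state: requests are Poisson, assignments always succeed, and drivers return after exponential trips with a common mean. Relative to the standard linear programming (LP) benchmarks, we determine the whole trade-off. Ratios $\alpha\ge\beta\ge\gamma\ge0$ with sum $s$ can be guaranteed on every instance if and only if
$$s+\alpha\le 1,\qquad 5s-3\gamma\le 3,\qquad 23s-9\gamma\le 14,\qquad s\le 17/26 .$$
The policies come from a fixed-point argument, and we do not bound the time needed to compute them. For $k$ objectives in the same model, the best guaranteed sum of ratios is $1-(1+o(1))\sqrt{2/(\pi k)}$. Thus the cost of deciding online vanishes as the number of parties grows.

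## 1 Introduction

Ride-hailing and crowdsourcing platforms assign requests to workers as the requests arrive. The participants rarely agree on which assignment is best. The operator may prefer an expensive trip, the rider a nearby driver, and the driver a short pickup followed by a long fare. A platform that also wants to protect the worst-off group on each side has three competing objectives.

Esmaeili et al. (2023) formalized this problem for drivers who are matched at most once. For time-varying arrivals and assignments that always succeed, they guarantee any three competitive ratios with sum at most $1/2$, and they prove that the sum cannot exceed $1$. The two bounds have different causes. The bound of $1$ reflects the conflict between the parties, and holds even offline. The factor $1/2$ is the cost of not knowing the future. Their algorithm pays both costs in full, because it hands each request to one randomly chosen party. This leaves open how the two costs really combine.

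We answer that question exactly for the steady-state form of the problem, in which drivers return after exponential trips and performance is measured against the LP benchmarks. Disagreement turns out to help. If the parties want three different drivers, the request has two substitutes when the first is busy. No single party can be promised more than $1/2$, yet all three can be promised $17/78$, for a sum of about $0.654$. An operator who gives up a small amount $\varepsilon$ from $1/2$ can provide a total of $2\varepsilon$ in fairness, and no more.

The difficulty is that substitution makes drivers busy at the same time, which makes substitutes less useful. We must control this correlation on an arbitrary graph with no loss at all. Our policy uses the third party's share of a driver to offset the correlation created by the second party's share. As a result, the worst instances have only two or three drivers.

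Our results concern returning drivers. They do not determine the trade-off in the single-use model.

## 2 Related Work

Nanda et al. (2020) and Xu and Xu (2020) trade profit against fairness for one side of a ride-hailing market, using LP benchmarks. Esmaeili et al. (2023) introduced the three objectives studied here. One of our two hard instances is their $3\times3$ instance, with returning drivers. Dütting, Feldman and Molina (2026) and Halpern, Manohara and Psomas (2026) prove prophet inequalities for a single fairness objective.

For reusable resources and one objective, Dickerson et al. (2021) obtain the ratio $1/2$. Levi and Radovanović (2010) analyze LP-based admission to a pool of identical servers through Erlang's loss formula. Besbes, Elmachtoub and Sun (2022) give simultaneous guarantees for several objectives when pricing one such pool. In our problem no pool is given: drivers have unit capacity, their neighborhoods overlap arbitrarily, and a guarantee is needed on every edge. Adan, Hurkens and Weiss (2010) construct reversible loss systems on general compatibility graphs, without guarantees of this kind.

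We borrow two tools. Random lists of candidates are used for a single objective by Manshadi, Oveis Gharan and Saberi (2012) and by Jaillet and Lu (2014). The resampling of a hidden parameter in Section 5.3 follows the intertwining construction of Diaconis and Fill (1990).

## 3 Online Model & Optimization Objectives

We are given a finite bipartite graph $(U,V,E)$ of drivers and request types. Requests of type $v$ arrive as an independent Poisson process of known rate $\lambda_v>0$. Each request is immediately rejected or assigned to an idle neighboring driver. That driver is then busy for an independent exponential time of mean $1$, whose length is learned only when it ends. All drivers start idle. A policy may randomize, and may treat an idle driver as busy.

Let $N_e(T)$ count the assignments on edge $e$ up to time $T$, and let $r_e=\liminf_{T\to\infty}\mathbb E[N_e(T)]/T$. Write $E_u$ and $E_v$ for the edges at a vertex. Each edge has nonnegative utilities $w^O_e,w^U_e,w^V_e$, and each side is partitioned into groups $g$. The objectives are:

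- **Operator's profit:** $\sum_e w^O_e r_e$.
- **Rawlsian fairness for drivers:** $\min_g \frac1{|g|}\sum_{u\in g}\sum_{e\in E_u}w^U_e r_e$.
- **Rawlsian fairness for riders:** $\min_g \big(\sum_{v\in g}\sum_{e\in E_v}w^V_e r_e\big)\big/\sum_{v\in g}\lambda_v$.

Singleton groups give fairness for individual drivers and individual request types. More generally, an *objective* is any continuous nondecreasing function $F$ of $r$ with $F(tr)=tF(r)$ for $t\ge0$. Our positive results hold for all such objectives.

## 4 Main Results

**Performance Criterion:** The benchmark for $F$ is its maximum over
$$P=\Big\{x\ge0:\ \sum_{e\in E_u}x_e\le1\ \ \forall u\in U,\quad \sum_{e\in E_v}x_e\le\lambda_v\ \ \forall v\in V\Big\}.$$
A policy has ratio $\rho$ for $F$ if $F(r)\ge\rho\max_{x\in P}F(x)$. A vector of ratios is *achievable* if every instance has one online policy that attains all of them. Every theorem below refers to this benchmark and to the model of Section 3.

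Let $\mathcal R$ be the set of nonnegative triples $(\alpha,\beta,\gamma)$ whose sum $s$ satisfies
$$s+\max(\alpha,\beta,\gamma)\le1,\tag{1}$$
$$5s-3\min(\alpha,\beta,\gamma)\le3,\tag{2}$$
$$23s-9\min(\alpha,\beta,\gamma)\le14,\tag{3}$$
$$s\le 17/26.\tag{4}$$

**Theorem 1.** *Every triple in $\mathcal R$ is achievable for profit, driver fairness and rider fairness, and indeed for any three objectives.*

A platform may have more objectives, such as group and individual fairness for several protected attributes. Let
$$B_k=\frac{k^k/k!}{\sum_{j=0}^k k^j/j!}=\sqrt{\frac{2}{\pi k}}+O(1/k)$$
be Erlang's loss probability for $k$ servers at load $k$. Note that $1-B_3=17/26$.

**Theorem 2.** *There is an absolute constant $C$ such that, for any $k\ge3$ objectives, one policy attains the ratio $\frac1k\big(1-B_k-Ck^{-3/4}\ln k\big)$ for each of them.*

The following hardness results show that Theorem 1 is exact and that Theorem 2 has the right leading loss.

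**Theorem 3.** *No triple outside $\mathcal R$ is achievable for profit, driver fairness and rider fairness. This holds even with at most three drivers and one group on each side.*

**Theorem 4.** *For every $k$ there is an instance with $k$ linear objectives on which the ratios of every online policy sum to at most $1-B_k$.*

## 5 Algorithms and Theoretical Guarantees

Let $x^i\in P$ maximize objective $i$. It suffices to ensure $r_e\ge\rho_i x^i_e$ for all $e$ and $i$. All proofs are in the Appendix. The first lemma shows that our positive results also hold against a policy that foresees demand.

**Lemma 1.** *Every policy has $r\in P$, even if it knows all arrivals in advance.*

### 5.1 From LP Solutions to Lists

A *regular list system* has finitely many request classes $\tau$. Each class has a Poisson rate $\lambda_\tau$ and a list $(\tau_1,\dots,\tau_k)$ of distinct drivers. For every driver $u$ and position $i$, the classes with $\tau_i=u$ have total rate exactly $1$.

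**Lemma 2.** *Let $x^1,\dots,x^k\in P$ and $\rho_1\ge\dots\ge\rho_k\ge0$. Using dummy drivers and simulated requests, one can run online a regular list system with the following property. If every class $\tau$ is assigned to position $i$ at rate at least $\rho_i\lambda_\tau$, for all $i$, then $r_e\ge\rho_ix^i_e$ for all $e$ and $i$.*

### 5.2 Three Objectives

The main task is to achieve the two points $(9,5,q)/(23+q)$ for $q\in\{1,3\}$. We write a list as $(a,b,c)$.

The first driver will always take the request when idle. The second driver therefore works only when the first is busy, which correlates the two. To offset this, each class gets a *target* $w$, and its third driver will work preferably when $w$ is idle.

**Lemma 3.** *The classes can be split and given targets $w\notin\{a,c\}$ so that the following holds for all drivers $u\ne w$. The classes with third driver $u$ and target $w$ have the same total rate as the classes with second driver $u$ and first driver $w$.*

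A *state* is the set $A$ of idle drivers. To avoid fractions, we use measures $\pi$ on states with total mass $23+q$. Brackets denote mass and bars denote busy drivers. For example, $[uw\bar a]$ is the mass of the states in which $u,w$ are idle and $a$ is busy. Let $K$ be the polytope of these measures that satisfy, for all distinct drivers,
$$[u]=9,\qquad [uw]\le4,\qquad \pi(\text{at least one of }u,u',u''\text{ is idle})\ge17.\tag{5}$$
The product measure with $[u]=9$ lies in $K$.

A *flow* specifies the mass $f_{\tau,i}(A)\in[0,\pi(A)]$ on which class $\tau$ is assigned to position $i$ in state $A$. This mass is zero unless $\tau_i\in A$. For each class, the totals $\sum_Af_{\tau,i}(A)$ must equal the *quotas* $9,5,q$ for $i=1,2,3$. A flow is *legal* if $\sum_if_{\tau,i}(A)\le\pi(A)$ for all $\tau$ and $A$.

The *drift* $D(\pi,f)$ is the net rate of change of $\pi$ under two kinds of moves:

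- *Removals* carry mass $\lambda_\tau f_{\tau,i}(A)$ from $A$ to $A\setminus\{\tau_i\}$.
- *Returns* carry mass $\pi(A)$ from $A$ to $A\cup\{u\}$, for each $u\notin A$.

A legal flow with zero drift describes a policy and its stationary law. Algorithm 1 defines a flow for each $\pi\in K$. Whenever it takes mass from a set of states, it does so in proportion to the mass available in them.

> **Algorithm 1: the flow $f(\pi)$ for a class $(a,b,c)$ with target $w$**
>
> 1. Give $a$ all the mass on which $a$ is idle.
> 2. Put $\eta=4-[ab]$, so that $[b\bar a]=5+\eta$. Withhold $\eta$ of this mass and give the rest to $b$. Withhold first from states with $c$ and $w$ idle, next from other states with $c$ idle, and last from the remaining states.
> 3. Give $c$ mass $q$ out of the unassigned mass on which $c$ is idle. Take it first from states with $w$ idle.

**Lemma 4.** *The flow $f(\pi)$ is well defined, legal and continuous on $K$.*

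Call a pair *tight* if $[uw]=4$. To keep the drift from leaving $K$ at a tight pair, we temporarily allow a second flow $f^0(\pi)$. It gives positions $1,2,3$ the fractions $1,\ 5/9,\ q/9$ of every state in which they are idle. This flow need not be legal.

**Lemma 5.** *There are $\pi\in K$ and $t\in[0,1]$ such that $(1-t)f(\pi)+tf^0(\pi)$ has zero drift, and either $t=0$ or some pair is tight.*

Fix this $\pi$ and $t$. The next two lemmas show that the second flow is not used.

**Lemma 6.** *For distinct drivers $a,b,w$ we have $[abw]\le2$. If moreover $[bw]=4$, then $[ab\bar w]\ge6/5$.*

**Lemma 7.** *We have $t=0$.*

The policy assigns class $\tau$ to position $i$ with probability $f_{\tau,i}(A)/\pi(A)$. Once $\pi$ is known, each decision looks at no more than four drivers. Theorem 1 follows by mixing these policies with simpler ones.

### 5.3 Any Number of Objectives

Here we keep a number $m_u\in[0,1]$ for each driver. Conditionally on these numbers, drivers will be idle independently, with probabilities $m_u$. The numbers themselves may be correlated, but each will follow a Markov process that does not depend on the graph.

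Let $L=\ln k$ and $m_u(\theta)=(m_u-\theta/k)^+$. For a class $\tau$, let $\pi_\theta$ be the product law on subsets of its list with marginals $m_u(\theta)$. Call $\tau$ *calm* if $m_u\le1/(4L)$ for all its drivers. For $u\in A\subseteq\tau$, define
$$g_u(A)=\frac1k\int_0^{\min(L,\,km_u)}(e^{-\theta}-e^{-L})\prod_{w\in A\setminus\{u\}}m_w(\theta)\prod_{w\in\tau\setminus A}(1-m_w(\theta))\,d\theta .$$
When $\pi_0(A)>0$, put $h_u(A)=g_u(A)/\pi_0(A)$ and $H(A)=\max\{1,\sum_{u\in A}h_u(A)\}$. To *rest* a driver is to treat it as busy for an exponential time of mean $1$.

> **Algorithm 2: $k$ objectives**
>
> 1. Draw the values $km_u$ independently with density proportional to $e^z(k-z)^{k-1}$ on $[0,k]$. Rest each $u$ independently with probability $1-m_u$. Between events, let $dm_u/dt=1-m_u$.
> 2. For each class $\tau$, run a simulated Poisson clock of rate $\lambda_\tau$. At each ring, draw $\theta\sim\mathrm{Exp}(1)$. If $\theta>L$ or $\tau$ is not calm, rest each idle $u\in\tau$ independently with probability $1-m_u(\theta)/m_u$, and replace $m_u$ by $m_u(\theta)$ for all $u\in\tau$.
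> 3. A *tick* of $\tau$ is a request of class $\tau$ or a ring of a second clock of rate $\lambda_\tau$. Ignore it unless $\tau$ is calm. Otherwise let $A$ be the idle part of the list, and remove at most one driver:
>    - at a request, assign $u$ with probability $h_u(A)/H(A)$;
>    - at a ring, rest $u$ with probability $h_u(A)(1-1/H(A))$.
> 4. After such a tick, let $A'$ be the idle part of the list. Let $\nu$ have density $e^{-\theta}/2$ on $(0,L]$ and its remaining mass at $0$. Draw $\theta$ from the law proportional to $\pi_\theta(A')\,\nu(d\theta)$, and replace $m_u$ by $m_u(\theta)$ for all $u\in\tau$.

**Lemma 8.** *Algorithm 2 is well defined. At all times, conditionally on $(m_u)$, drivers are idle independently with probabilities $m_u$. Each $Z=km_u$ keeps its initial law, and*
$$\mathbb E[e^{-Z}]=\mathbb E[Z]/k=B_k+O(1/k),\qquad \mathbb E[Z^4]=O(k^2).$$

**Lemma 9.** *Algorithm 2 assigns each class $\tau$ to each of its drivers at rate at least $\frac{\lambda_\tau}{k}\big(1-B_k-O(k^{-3/4}\ln k)\big)$.*

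Lemmas 2 and 9 give Theorem 2.

## Appendix: Proofs

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Trips end at rate $1$. So the expected number of trips that $u$ completes by time $T$ equals its expected busy time, which is at most $T$. At most one further trip is under way. The expected number of requests of type $v$ is $\lambda_vT$. Divide by $T$ and let $T\to\infty$. ∎

**Proof of Lemma 2.** Let $\Lambda=\sum_v\lambda_v$, and add $d\ge\Lambda+k$ dummy drivers. When a request of type $v$ arrives, fill its positions independently. Position $i$ receives $u$ with probability $x^i_{uv}/\lambda_v$, and is empty with the remaining probability. Erase all but the first occurrence of each driver. Fill the empty positions with distinct, uniformly random dummies. A class records the type and all these draws.

Every driver now has load at most $1$ in every position. Let $\delta_{iu}\in[0,1]$ be the missing load of $u$ in position $i$. For each $i$ these numbers sum to $\Delta=|U|+d-\Lambda\ge k$. The matrix $\delta/\Delta$ therefore has row sums $1$ and column sums at most $1$. By integrality of the bipartite matching polytope, it is an average of lists of distinct drivers. Simulate requests with these lists at total rate $\Delta$. The system is now regular.

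An assignment that involves a dummy or a simulated request starts a simulated trip. Finally, the requests of type $v$ that drew $u$ in position $i$ have rate $x^i_{uv}$. Each has $u$ in some position $j\le i$, and $\rho_j\ge\rho_i$. ∎

### A.2 Proofs for Section 5.2

**Proof of Lemma 3.** Fix $u$. Let $p(w)$ be the rate of classes with $w$ first and $u$ second. Let $p'(a)$ be the rate of classes with $a$ first and $u$ third. Both are probability distributions on the drivers other than $u$. Also $p(w)+p'(w)\le1$, since $w$ has load $1$ in the first position.

By Hall's theorem, there is a coupling of $a\sim p'$ and $w\sim p$ with $a\neq w$ always. Indeed, a single value $a$ needs $p'(a)\le1-p(a)$, and any two values together are compatible with every $w$. For a class $(a,b,u)$, draw the target from this coupling, conditionally on $a$. ∎

**Proof of Lemma 4.** We have $\eta\ge0$. The mass on which $a$ or $b$ is idle is $14+\eta$, so (5) gives
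$$[u\bar a\bar b]\ge3-\eta\qquad\text{for all }u\notin\{a,b\}.\tag{6}$$
After step 2, the unassigned mass with $c$ idle is $\min\{[c\bar a\bar b]+\eta,\ [c\bar a]\}$. This is at least $3\ge q$, so step 3 is possible. No mass is assigned twice, so the flow is legal. The amount taken from each set of states is continuous in $\pi$ and at most the amount available there. Its proportional division is therefore continuous as well. ∎

We use the following form of Brouwer's theorem.

**Fact.** *Let $D$ be a continuous vector field on a nonempty polytope. If $D(\pi)$ always lies in the tangent cone at $\pi$, then $D$ has a zero.*

To see this, map $\pi$ to the point of the polytope nearest to $\pi+D(\pi)$. At a fixed point, $D(\pi)$ lies in both the normal cone and the tangent cone, so it is zero.

**Proof of Lemma 5.** We first check that the drift of any flow respects all constraints of $K$ except those on pairs.

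- Total mass is conserved, and nothing leaves a state of mass zero.
- Each driver returns with mass $14+q$ and is removed with mass $9+5+q$. So $[u]$ does not change.
- Suppose the last constraint of (5) is an equality. The states with all three drivers busy have mass $6+q$, and they lose $3(6+q)$ through returns. We have $[u\,\overline{u'}\,\overline{u''}]=17-(18-[u'u''])\le3$. Removals of $u$ from these states thus total at most $3+3+q$ over the three positions. The same holds for $u'$ and $u''$. So the mass with all three busy does not increase.

At a tight pair, returns add $2(9-4)=10$ to $[uw]$, while $f^0$ removes
$$2\cdot4\cdot\frac{14+q}{9}>10.\tag{7}$$

For $\varepsilon>0$, let $t_\varepsilon(\pi)=\big(1-(4-\max_{u\ne w}[uw])/\varepsilon\big)^+$. This equals $1$ whenever a pair is tight. The drift of $(1-t_\varepsilon)f+t_\varepsilon f^0$ therefore satisfies the Fact and has a zero $\pi_\varepsilon$. Let $(\pi,t)$ be a limit point of $(\pi_\varepsilon,t_\varepsilon(\pi_\varepsilon))$ as $\varepsilon\to0$. Its drift is zero by continuity, and $t>0$ forces $\max[uw]=4$. ∎

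Zero drift means that the mass entering any set of states equals the mass leaving it. We call this *balance*. Since the first quota equals $[u]$, every flow has the following property:

> (∗) If $u\in A$, removals of $u$ carry between $\pi(A)$ and $3\pi(A)$ out of $A$.

**Proof of Lemma 6.** Put $S=[abw]$ and $R=[ab\bar w]$. Balance for the states with $a,b,w$ idle, together with (∗), gives
$$3S\le[ab]+[aw]+[bw]-3S\le9S.$$
The left inequality and (5) give $S\le2$.

Now let $[bw]=4$. Since $[ab]=R+S$, the right inequality gives
$$11S\ge4+R+[aw].$$
Consider the states with $a,b$ idle and $w$ busy. They receive $5-R$ from returns of $a$, and $9-[aw]-R$ from returns of $b$. They receive at least $S$ from removals of $w$. They lose $R$ through returns of $w$ and at most $6R$ through removals. Hence
$$9R\ge14-[aw]+S.$$
Eliminating $S$ gives $98R\ge158-10[aw]\ge118$. So $R\ge59/49>6/5$. ∎

**Proof of Lemma 7.** Suppose $t>0$, and let $\{u,u'\}$ be a tight pair. Let $\Phi$ be the mass that $f(\pi)$ removes from $[uu']$. We show that $\Phi\ge10$. By (7), the mixed flow then removes more than $10$, while returns add exactly $10$. This contradicts balance.

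Let $\sigma\le2$ be the rate of classes with $\{a,b\}=\{u,u'\}$. By Lemma 3, the classes with $\{c,w\}=\{u,u'\}$ also have rate $\sigma$. Let $\sigma'$ be the rate of those among the latter that have $w=b$.

The classes in which one member of the pair is second and the other is not first have rate $2-\sigma$. They include the classes counted by $\sigma'$. The remaining ones have rate
$$\delta=2-\sigma-\sigma'\ge0.$$
We add up four disjoint contributions to $\Phi$.

*First position.* Each of $u,u'$ contributes $4$, for a total of $8$.

*Second position.* Take a class with $b=u$ and $a\neq u'$; the other case is symmetric. Only mass $\eta$ is withheld from $b$. So the mass assigned to $b$ while $u'$ is idle is at least
$$[bu'\bar a]-\eta=\big(4-[abu']\big)-\big(4-[ab]\big)=[ab\,\overline{u'}]\ge6/5,\tag{8}$$
by Lemma 6. The classes counted by $\delta$ thus contribute at least $6\delta/5$.

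*Classes counted by $\sigma'$.* Here the pair is $\{b,c\}$, and $[bc\bar a]\ge2$ by Lemma 6. By (8), driver $b$ receives at least $6/5$ of this mass. Since $w=b$, driver $c$ receives either all the rest of it or an amount $q\ge1$. The second and third positions together contribute at least $2\sigma'$.

*Other classes with $\{c,w\}=\{u,u'\}$.* These have rate $\sigma-\sigma'$, and $a,b,c,w$ are distinct. Put $Q=[cw\bar a\bar b]$. We apply balance to the states counted by $Q$.

- By (6), returns of $c$ and $w$ bring in at least $2(3-\eta-Q)$.
- By Lemma 6, both $[cw\bar a]$ and $[cw\bar b]$ are at least $2$. By (∗), removals of $a$ and $b$ bring in at least $2(2-Q)$.
- Returns of $a$ and $b$ take out $2Q$.
- Removals of $c$ and $w$ take out at most $(4+\delta)Q$. Indeed, the classes whose lists meet the pair have rate at most $6-\sigma-\sigma'=4+\delta$, and $f(\pi)$ is legal. The flow $f^0$ takes out only $2(14+q)Q/9\le4Q$.

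Therefore $(10+\delta)Q\ge10-2\eta$, and so
$$Q+\eta\ge\frac{10}{10+\delta}\ge1-\frac\delta{10}.$$
By the order of preference in Algorithm 1, the mass assigned to $c$ while $w$ is idle is
$$\min\{q,\ Q+\eta,\ [cw\bar a]\}\ge1-\delta/10.$$

Adding the four contributions, and using $\delta+\sigma+\sigma'=2$, we get
$$\Phi\ge8+\frac65\delta+2\sigma'+\Big(1-\frac\delta{10}\Big)(\sigma-\sigma')=10+\frac{\delta}{10}(2-\sigma+\sigma')\ge10.\qquad∎$$

**Proof of Theorem 1.** By Lemmas 4, 5 and 7, $f(\pi)$ is legal and has zero drift. By (∗) and balance, every state has positive mass. The policy $f_{\tau,i}(A)/\pi(A)$ thus defines an irreducible finite Markov chain with stationary law $\pi/(23+q)$. In the long run it assigns class $\tau$ to its three positions at rates $\lambda_\tau(9,5,q)/(23+q)$. By Lemma 2, the points $(9,5,1)/24$ and $(9,5,3)/26$ are achievable.

Next take quotas $(9,p,0)$ with $p\in\{0,9/2\}$. Use the polytope of measures of total mass $18+p$ with $[u]=9$ and $[uw]\le9/2$, which contains the product measure. Give $a$ all the mass on which it is idle. Give $b$ mass $p$, proportionally, out of $[b\bar a]\ge9/2$. The drift preserves $[u]$. When $[uw]=9/2$, returns add $9$ to it and the first position alone removes $9$. The Fact gives a zero of the drift, so $(1/2,0,0)$ and $(2,1,0)/5$ are achievable.

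These guarantees hold edge by edge, for every ordering of the objectives. Choosing a policy at random at time zero therefore achieves every convex combination of the points and their permutations. This includes the polygonal path
$$(0,0,0)\to\big(\tfrac12,0,0\big)\to\tfrac15(2,1,0)\to\tfrac1{24}(9,5,1)\to\tfrac1{26}(9,5,3),$$
whose vertices have sums $0,\ 1/2,\ 3/5,\ 5/8,\ 17/26$.

Let $\rho\in\mathcal R$ be sorted in decreasing order, with sum $s$. By (4), the path has a point $y$ with the same sum. If $s\le1/2$, then $y=(s,0,0)$ majorizes $\rho$. Otherwise $y$ satisfies (1) with equality, so $\rho_1\le y_1$. Also $\rho_3\ge y_3$, for the following reasons:

- on the second segment, $y_3=0$;
- on the third segment, $y$ satisfies (2) with equality;
- on the fourth segment, $y$ satisfies (3) with equality.

So $y$ majorizes $\rho$ in every case. Hence $\rho$ is a convex combination of permutations of $y$. ∎

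### A.3 Proofs for Section 5.3

**Proof of Lemma 8.** *The probabilities are valid.* Fix a calm class. Put $\ell_w=1-m_w\ge3/4$ and
$$Y(A)=\sum_{w\in\tau}\Big(\frac{\mathbf 1[w\notin A]}{\ell_w}-1\Big).$$
If $\pi_0(A)=0$, then all $g_u(A)$ vanish. Otherwise let $G(\theta)=\prod_{w\in A}m_w(\theta)/m_w$, which is nonnegative and decreases from $1$. Then
$$\sum_{u\in A}h_u(A)=\int_0^L(e^{-\theta}-e^{-L})\prod_{w\in\tau\setminus A}\frac{1-m_w(\theta)}{\ell_w}\,\big(-G'(\theta)\big)\,d\theta .$$
Each factor of the product is at most $\exp(\theta/(k\ell_w))$. Consequently
$$H(A)\le\exp\big(L\,Y(A)^+/k\big).\tag{9}$$
Calmness gives $Y\le\sum_wm_w/\ell_w\le k/(3L)$, so $H\le e^{1/3}<2$. The probabilities in step 3 therefore sum to at most $1$ in both cases.

*Conditional independence.* We condition on the history of $(m_u)$ and on the times and classes of ticks, but not on which ticks were requests. The claimed product law holds initially. Returns and step 2 preserve it.

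A tick is a request with probability $1/2$, independently of the past. So step 3 moves probability $g_u(A)/2$ from $A$ to $A\setminus\{u\}$. By the product rule and integration by parts, the new law on the list is
$$\pi_0+\frac12\int_0^L(e^{-\theta}-e^{-L})\,\partial_\theta\pi_\theta\,d\theta=\pi_0+\frac12\int_0^Le^{-\theta}(\pi_\theta-\pi_0)\,d\theta=\int\pi_\theta\,\nu(d\theta).$$
Step 4 samples the posterior of this mixture. Hence $\theta$ has law $\nu$, and given $\theta$ the set $A'$ has law $\pi_\theta$. Drivers outside the list remain independent of both. This preserves the product law.

*The law of $Z$.* Steps 2 and 4 together apply the update $m\mapsto m(\theta)$ to class $\tau$ at rate $\lambda_\tau e^{-\theta}d\theta$, whether or not it is calm. The classes containing a given driver have total rate $k$. So $Z=km_u$ is a Markov process with generator
$$\mathcal L\varphi(z)=(k-z)\varphi'(z)-k\int_0^z\varphi'(y)e^{-(z-y)}\,dy .$$
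The density $\psi(z)\propto e^z(k-z)^{k-1}$ satisfies $(k-y)\psi(y)=k\int_y^ke^{-(z-y)}\psi(z)\,dz$, so it is stationary. Taking $\varphi(z)=z$ gives $\mathbb E[e^{-Z}]=\mathbb E[Z]/k$.

Under $\psi$, the variable $k-Z$ is distributed as $\Gamma\sim\mathrm{Gamma}(k,1)$ conditioned on $\Gamma\le k$. We have
$$\Pr[\Gamma\le k]=\tfrac12+O(k^{-1/2}),\qquad \mathbb E(k-\Gamma)^+=\frac{k^ke^{-k}}{(k-1)!},\qquad \mathbb E(\Gamma-k)^4=O(k^2).$$
Stirling's formula gives $\mathbb E[Z]=\sqrt{2k/\pi}+O(1)$, and the lemma follows. ∎

**Proof of Lemma 9.** Condition on $(m_w)$, with $\tau$ calm. A request is assigned to $u$ with probability $\sum_Ag_u(A)/H(A)$. First,
$$\sum_Ag_u(A)=\frac1k\int_0^{\min(L,km_u)}(e^{-\theta}-e^{-L})\,d\theta\ge\frac1k\Big(1-e^{-km_u}-\frac{L+1}k\Big).$$
By (9), $1-1/H\le LY^+/k$. Under $\pi_\theta$ with $\theta\le L$, given that $u$ is idle, $Y$ is a sum of independent terms. Its mean is at most $2L$ and its variance is at most $2\sum_{w\in\tau}m_w$. Therefore
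$$\sum_Ag_u(A)\Big(1-\frac1{H(A)}\Big)\le\frac1k\cdot\frac Lk\bigg(2L+\sqrt{2\textstyle\sum_{w\in\tau}m_w}\bigg).$$

Now average over $(m_w)$ using Lemma 8. We have $\mathbb E\sum_{w\in\tau}m_w=O(\sqrt k)$, so the last expression has mean $\frac1k\,O(Lk^{-3/4})$. By a union bound, $\tau$ fails to be calm with probability at most $k(4L/k)^4\,\mathbb E[Z^4]=O(L^4/k)$. Together with $\mathbb E[e^{-Z}]=B_k+O(1/k)$, these estimates prove the lemma. ∎

### A.4 Proofs of Theorems 3 and 4

Both instances below have $n$ drivers and types of rate $1$. Their edges split into disjoint matchings $M_i$, each covering all drivers. Objective $i$ has utility $1$ on $M_i$ and $0$ elsewhere. With one group on each side, each objective is proportional to $\sum_{e\in M_i}r_e$, and the LP maximum of this sum is $n$.

Fix an online policy. Choose a sequence $T\to\infty$ along which all the following expected time averages converge. Let $n\rho_i$ be the limiting assignment rate on $M_i$, so the ratio for objective $i$ is at most $\rho_i$. Let $p_j$ be the limiting fraction of time with $j$ idle drivers. Put $s=\sum_i\rho_i$. Since trips have mean $1$, the mean fraction of idle drivers is
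$$m=\frac1n\sum_jjp_j=1-s.$$

**Proof of Theorem 4.** Take $n=k$ drivers and $k$ types, with $M_i=\{(u_{h+i},v_h):h\in\mathbb Z_k\}$. For $k=3$ this is the graph of Esmaeili et al. (2023).

The number of idle drivers moves from $j$ to $j+1$ at rate $(k-j)p_j$, and back at rate at most $kp_{j+1}$. The two numbers of moves differ by at most one, so
$$(k-j)p_j\le kp_{j+1}.\tag{10}$$
Let $p^*$ be the distribution with equality throughout. Then $p^*_0=B_k$, and summing the equalities shows that $p^*$ has mean $kB_k$. By (10), $p_j/p^*_j$ is nondecreasing, so $p$ has at least this mean. Hence $s=1-m\le1-B_k$. ∎

**Proof of Theorem 3.** Let $i,j,l$ be the three objectives in any order. We prove (1) with $\rho_i$ in place of the maximum, and (2) and (3) with $\rho_l$ in place of the minimum. These inequalities and (4) have nonnegative coefficients in $\rho$, so they pass to any smaller triple.

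Use the preceding instance with $k=3$. Theorem 4 gives (4). An edge is used only when its driver is idle, so $\rho_i\le m=1-s$. This is (1).

Under $M_i\cup M_j$, the three types are adjacent to the three different pairs of drivers. Hence
$$\rho_i+\rho_j\le\tfrac23p_1+p_2+p_3 .$$
By (10), $4p_1\le6p_2\le p_2+15p_3$. Rearranging the outer inequality gives
$$\tfrac23p_1+p_2+p_3\le\tfrac{14}{27}(p_1+2p_2+3p_3)=\tfrac{14}9m .$$
Thus $9(s-\rho_l)\le14(1-s)$, which is (3).

For (2), take two drivers and four types. Two types are adjacent to both drivers, and $M_i,M_j$ are the two perfect matchings on them. Each driver also has one private type, and these two edges form $M_l$. The shared types can be served only when some driver is idle, so $\rho_i+\rho_j\le p_1+p_2$. Counting moves between one and two idle drivers gives $p_1\le2p_2+2\rho_l$. Since $m=p_1/2+p_2$,
$$s-\rho_l\le p_1+p_2=\frac32m+\frac{p_1-2p_2}4\le\frac32(1-s)+\frac{\rho_l}2 .$$
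This is $5s-3\rho_l\le3$. ∎
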